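# How Many Votes Certify an Itemwise Reward? Optimal Audits with Heterogeneous, Linked Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison table can be replaced by one score per response when its log-odds lie close to a Bradley–Terry table. A recent three-way audit decides whether this distance exceeds a tolerance $\rho$. For $D$ cells, it resolves a separation $\varepsilon$ at error level $\delta$ with order $D\log(D/\delta)/\varepsilon^2$ votes per cell. We determine the optimal number. Suppose that workers are independent, each casts at most $k$ arbitrarily dependent votes, and the between-worker variances of the win probabilities sum to at most $H$. For bounded logits, and $\rho+\varepsilon$ up to a constant multiple of $\sqrt D$, the minimax number of votes per cell has order

$$
\frac{H+\sqrt{kD\log(1/\delta)}}{\varepsilon(\rho+\varepsilon)}+\frac{k\log(1/\delta)}{\varepsilon^2}+\log\Big(2+\frac{\rho}{\varepsilon}\Big).
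$$

The upper and lower bounds match with no logarithmic gap. The optimal audit compares truncated harmonic numbers of clockwise and counterclockwise triad counts. Under unrestricted cross-cell dependence, we remove the dimension from the logarithm in the earlier radius and show that the resulting order is optimal. Simultaneous rowwise brackets then yield smaller selection regret and sharper Nash-policy certificates.

## 1 Introduction

An itemwise reward explains every pairwise log-odds by a difference of two scores (Bradley & Terry, 1952). Its approximation error is the norm $G$ of the cyclic component of the comparison table (Jiang et al., 2011). Exact representability is rarely plausible, so the useful question is whether $G$ stays below a declared tolerance $\rho$. We ask how many votes are needed to answer it.

Anonymous (2026, Theorem 4.1) gives a finite-sample answer. That audit bounds the error of every empirical logit and combines the bounds into a bracket for $G$. It reports *scalar-adequate*, *nonintegrable*, or *indeterminate*, and it allows worker-specific probabilities and dependence across cells. With $n$ votes in each of $D$ cells, its radius has order $\{D\log(D/\delta)/n\}^{1/2}$. The accompanying lower bound concerns one fixed direction and has order $n^{-1/2}$. This leaves the dependence on dimension and tolerance open, together with the costs of heterogeneity and dependence.

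The logit is the main obstacle to a sharper audit. It has no unbiased estimator, and cellwise biases accumulate over the table. We estimate circulation directly. Three independent votes around a triangle form a clockwise cycle with some probability $z^+$ and a counterclockwise cycle with some probability $z^-$. The circulation equals $\log z^+-\log z^-$. For homogeneous workers, applying one estimator of the logarithm to both counts gives a bias that is an exponentially small *fraction of the circulation*. Triangles with zero circulation then contribute no bias, however many there are.

**Contributions.** **First**, we determine the minimax vote count jointly in dimension, tolerance, separation, confidence, worker load, and heterogeneity (Theorem 4.1). **Second**, we construct one bracket that attains it at every tolerance, with an optimal simultaneous rowwise version (Theorem 4.2 and Corollary 4.1). **Third**, under exactly the earlier assumptions, we give a strictly smaller radius of optimal order (Proposition 4.1). **Fourth**, we sharpen the resulting selection and policy guarantees (Corollary 4.2 and Theorem 4.3).

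## 2 Related Work and Statistical Distinction

**Tests of scalar representation.** Makur & Singh (2025) find the minimax threshold for testing exact Bradley–Terry fit on a complete graph with independent binomial cells. The case $\rho=H=0$, $k=1$, and fixed $\delta$ of Theorem 4.1 has the same order as their threshold. Singh & Davidov (2026) develop lack-of-fit tests for cardinal comparisons, also at zero tolerance. Luo & Liu (2026) test for the presence of a score component against a random-sign null. Our target is the positive-tolerance problem of Anonymous (2026), whose formulation we adopt. That paper lists linked-rater dependence as a direction for further work.

**Tolerant testing and heterogeneous sources.** Tolerant rates are known for Gaussian sequences (Ingster, 2001; Kania et al., 2025) and discrete distributions (Canonne et al., 2022). The denominator $\varepsilon(\rho+\varepsilon)$ already appears in the Gaussian $\ell_2$ problem, which has no counterpart of our load, heterogeneity, or additive logarithmic terms. Garg et al. (2023) show that one draw from each of many different sources does not permit sublinear testing of their average. Our heterogeneity lower bound uses the same kind of mixture obstruction.

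**Triads and logarithms.** Circular-triad counts go back to Kendall & Babington Smith (1940). Aiyer & Shao (2026) use harmonic numbers to estimate a single log-odds with exponentially small absolute bias. They also prove, by moment matching, that ranking by average utility needs logarithmically many repeated comparisons. We apply the harmonic transform to oriented triads, which converts absolute bias into relative bias. Sample splitting for quadratic functionals and random-sign priors are classical, as are moment-matched priors (Lepski et al., 1999).

## 3 Worker-Linked Edge Geometry

There are $Z$ prompt–rubric rows, each comparing $m\ge3$ responses. Put $E=\binom m2$ and $D=ZE$. A cell $d\in[D]$ consists of a row and a pair $i<j$. Worker $w$ casts one vote $Y_{dw}\in\{0,1\}$ on each cell of a fixed set $S_w$. Write $W_d=\{w:d\in S_w\}$, $n_d=|W_d|$, $p_{dw}=\mathbb EY_{dw}$, and

$$
\bar p_d=\frac1{n_d}\sum_{w\in W_d}p_{dw},\qquad \theta_d=\operatorname{logit}\bar p_d,\qquad v_d=\frac1{n_d}\sum_{w\in W_d}(p_{dw}-\bar p_d)^2 .
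$$

Throughout, $\bar p_d\in[a,1-a]$ for a known $a\in(0,1/2)$, and $\alpha=\operatorname{logit}(1-a)$. Constants denoted by $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $a$.

Let $P_{\mathsf C}$ project each row onto the orthogonal complement of the score differences. The global and rowwise gaps are $G=\|P_{\mathsf C}\theta\|_2$ and $g_x=\|P_{\mathsf C}\theta_x\|_2$. For a triangle $\triangle=(x;i<j<l)$, define its circulation by

$$
c_\triangle=(K\theta)_\triangle=\theta_{x,ij}+\theta_{x,jl}-\theta_{x,il}.
$$

Let $B$ be the rowwise edge–vertex incidence matrix. Then $BB^\top/m$ projects onto the score differences, and an entrywise calculation gives $K^\top K+BB^\top=mI$. Hence

$$
K^\top K=mP_{\mathsf C},\qquad P_{\mathsf C}\theta=K^\top c/m,\qquad \|c\|_2^2=mG^2. \tag{3.1}
$$

**Sampling assumptions.** The class $\mathcal P(n,k,H)$ contains all designs and laws for which the vectors $(Y_{dw})_{d\in S_w}$ are independent across workers and

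$$
\min_dn_d\ge n,\qquad \max_w|S_w|\le k,\qquad \sum_dv_d\le H .
$$

The votes of one worker may have any joint law. The choices $k=D$ and $H=D/4$ impose no restriction. If workers are drawn i.i.d. from a population, independently of their assignments, then $H=0$ for the population target, even when individuals disagree.

**Audit success.** The label scalar-adequate is wrong if $G>\rho$, and nonintegrable is wrong if $G\le\rho$. An audit *succeeds* if its label is not wrong and, whenever $|G-\rho|\ge\varepsilon$, is not indeterminate. Audits may be randomized and may use the design and all declared parameters. Let $n^\star$ be the least $n$ for which some audit succeeds with probability at least $1-\delta$ throughout $\mathcal P(n,k,H)$.

## 4 Count, Bracket, Select, Certify

### 4.1 The optimal number of votes

**Theorem 4.1 (Minimax scalar-adequacy audit).** *Let $1\le k\le D$, $0\le H\le D/4$, $\rho\ge0$, $\varepsilon>0$, $0<\delta\le1/8$, and $t=\log(1/\delta)$. Set*

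$$
\Phi(D,t)=\frac{H+\sqrt{kDt}}{\varepsilon(\rho+\varepsilon)}+\frac{kt}{\varepsilon^2}+\log\Big(2+\frac\rho\varepsilon\Big). \tag{4.1}
$$

*For all $Z\ge1$ and $m\ge3$, we have $n^\star\le C\,\Phi(D,t)$. If $\rho+\varepsilon\le\alpha\sqrt D/5$, then also $n^\star\ge\Phi(D,t)/C$.*

Since $G\le\alpha\sqrt D$ always, the lower bound covers tolerances up to a constant fraction of the largest possible gap.

| Sampling regime | Optimal order of votes per cell |
|---|---|
| Independent votes, $H=0$ | $\frac{\sqrt{Dt}}{\varepsilon(\rho+\varepsilon)}+\frac t{\varepsilon^2}+\log(2+\rho/\varepsilon)$ |
| Independent votes, arbitrary heterogeneity | $\frac{D}{\varepsilon(\rho+\varepsilon)}+\frac t{\varepsilon^2}$ |
| Unrestricted cross-cell dependence (Proposition 4.1) | $\frac{Dt}{\varepsilon^2}$ |

Table 1: Three regimes in the range of Theorem 4.1. The earlier guarantee has order $D\log(D/\delta)/\varepsilon^2$ in each.

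For example, take $k=1$, $H=0$, $\varepsilon=\rho/2$, and fixed $\delta$. On balanced designs, the earlier analytic audit cannot report adequacy with fewer than order $D\log D/\rho^2$ votes per cell. The optimal order is $1+\sqrt D/\rho^2$.

### 4.2 A harmonic triad audit

Assume $n\ge12$. Set $N=\lfloor n/12\rfloor$, $N_d=\lfloor n_d/12\rfloor$, $\lambda=a^3N/2$, and

$$
\phi(X)=\sum_{i=1}^X\frac1{\max\{i,\lambda\}} .
$$

Give each worker an independent uniform color $\chi_w\in\{1,2\}\times\{1,2,3\}$. For a triangle, let $d_1,d_2,d_3$ be its cells $ij,jl,il$. Orient its votes cyclically by replacing $Y$ with $1-Y$ on $d_3$. For each side $s\in\{1,2\}$, proceed as follows.

1. For $j=1,2,3$, list the oriented votes on $d_j$ from workers of color $(s,j)$. If the list has fewer than $N_{d_j}$ entries, pad it to that length with blanks.
2. Independently from each list, draw an ordered sample of size $N$ without replacement. The three $i$th entries form triad $i$.
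3. Let $X^+$ and $X^-$ count the triads $(1,1,1)$ and $(0,0,0)$. Let $\psi^s_\triangle$ be the average of $\phi(X^+)-\phi(X^-)$ over all draws.

This average is a hypergeometric sum with a bounded number of indices, so it is computable in polynomial time. Define

$$
V^s=K^\top\psi^s/m,\qquad \widehat Q=\langle V^1,V^2\rangle .
$$

**Theorem 4.2 (Finite-sample cycle-energy bracket).** *Let $\kappa=a^3/192$. There is a constant $C_1=C_1(a)$ such that, for $n\ge12$, $\delta\le1/8$, and every law in $\mathcal P(n,k,H)$, with probability at least $1-\delta$,*

$$
|\widehat Q-G^2|\le\beta(G),\qquad \beta(y):=C_1\Big\{e^{-\kappa n}y^2+y\sqrt{\frac{kt}n}+\frac{H+\sqrt{kDt}+kt}{n}\Big\}. \tag{4.2}
$$

Let $L$ and $U$ be the infimum and supremum of

$$
\mathcal I=\{y\ge0:|\widehat Q-y^2|\le\beta(y)\},
$$

with $L=0$ and $U=\infty$ if $\mathcal I$ is empty. Report scalar-adequate if $U\le\rho$, nonintegrable if $L>\rho$, and indeterminate otherwise. This rule attains the upper bound of Theorem 4.1. The bracket uses neither $\rho$ nor $\varepsilon$.

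**Corollary 4.1 (Optimal simultaneous rowwise audit).** *Suppose each row belongs to the one-row class $\mathcal P(n,k,H)$, with $k\le E$ and $H\le E/4$. Dependence between rows is arbitrary. The rowwise sets at level $\delta/Z$ satisfy $g_x\in\mathcal I_x$ for all $x$ with probability at least $1-\delta$. If $\rho+\varepsilon\le\alpha\sqrt E/5$, the minimax vote count for success on all rows simultaneously has order $\Phi(E,\log(Z/\delta))$.*

Independence across workers is an assumption beyond those of Anonymous (2026). The next result shows what can be gained without it. Let $\widetilde\theta_d$ be the logit of the empirical frequency clipped to $[a/2,1-a/2]$, and put $L_a=\{(a/2)(1-a/2)\}^{-1}$.

**Proposition 4.1 (Unrestricted cross-cell dependence).** *Assume only that votes are independent within each cell. For all $n_d\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

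$$
\big|\|P_{\mathsf C}\widetilde\theta\|_2-G\big|\le L_a\Big\{\frac{\log(2e/\delta)}2\sum_d\frac1{n_d}\Big\}^{1/2}. \tag{4.3}
$$

*For $\delta\le1/8$ and $\rho+\varepsilon\le\alpha\sqrt D/5$, the minimax vote count in this model has order $Dt/\varepsilon^2$.*

The earlier radius is (4.3) with $D$ in place of $e$. Since $D\ge3$, the new radius is smaller for every design.

### 4.3 From the audit to the decision

Index rows by prompt $q$ and rubric $r$, and fix weights $\omega_{qr}\ge0$ with $\sum_r\omega_{qr}=1$. Let $\widehat\theta$ estimate the table, with cyclic mean squared errors $M_{qr}=\mathbb E\|P_{\mathsf C}(\widehat\theta_{qr}-\theta_{qr})\|_2^2$. By orthogonality, projecting a row onto score differences replaces $M_{qr}$ by $g_{qr}^2$ in its squared-error risk. The oracle therefore projects when $g_{qr}^2\le M_{qr}$ (Anonymous, 2026, Theorem 4.3).

**Corollary 4.2 (Selection regret without a margin).** *Suppose $\widehat\theta$ is independent of the audit and the $M_{qr}$ are known. Project a row when $U_{qr}^2\le M_{qr}$. On the coverage event of Corollary 4.1, the weighted risk of query $q$, conditional on the audit, exceeds the oracle risk by at most*

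$$
2\sum_r\omega_{qr}\,\beta\big(\sqrt{M_{qr}}\big).
$$

*Here $\beta$ uses $D=E$ and $t=\log(Z/\delta)$.*

Take a balanced design with $k=1$, $H=0$, $M_{qr}\asymp m^2/n$, and $n\ge\kappa^{-1}\log m$. The regret is then $O\{(m\sqrt t+t)/n\}$. For large $D$, the earlier analytic upper endpoint always exceeds $\sqrt{M_{qr}}$ in this setting. That rule never projects and loses order $m^2/n$ on each scalar row.

For deployment, fix an odd $L_h$-Lipschitz map $h$ and form the skew payoff $A_{q,ij}=\sum_r\omega_{qr}h(\theta_{qr,ij})$. Fix $\tau>0$ and a full-support reference policy $\pi_0$. The regularized Nash policy is the unique probability vector satisfying

$$
\pi_{q,i}\propto\pi_{0,i}\exp\{(A_q\pi_q)_i/\tau\} \tag{4.4}
$$

(Munos et al., 2024; Anonymous, 2026, Lemma B.2).

**Theorem 4.3 (Sharper audit-to-decision guarantee).** *In the setting of Corollary 4.1, suppose $\sum_r\omega_{qr}\|\widehat\theta_{qr}-\theta_{qr}\|_2^2\le B_q^2$ for all $q$ with probability at least $1-\eta$. Project any data-dependent sets $\widehat S_q$ of rows, and let $\widehat\pi_q$ be the policies of the resulting table. Put*

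$$
R_q^2=B_q^2+\sum_{r\in\widehat S_q}\omega_{qr}U_{qr}^2,\qquad \Gamma_q=\|\widehat\pi_q\|_2\,L_hR_q/\tau .
$$

*With probability at least $1-\delta-\eta$, every query satisfies*

$$
\|\widehat\pi_q-\pi_q\|_1\le\min\Big\{\frac{\Gamma_q}{\sqrt2},\ \Gamma_q\|\widehat\pi_q\|_\infty^{1/2}+\frac{\Gamma_q^2}4\Big\},\qquad
\max_i(A_q\widehat\pi_q)_i\le\tau\Gamma_q+\tau\log\frac1{\pi_{0,\min}} .
$$

Theorem 4.4 of Anonymous (2026) gives the policy radius $L_hR_q/\tau$. For the same $R_q$, the bound above is always smaller. When $\|\widehat\pi_q\|_\infty=O(1/m)$ and the earlier radius is below its trivial value 2, the gain is a factor of order $m$. The proof accepts any valid bound on the weighted error of the projected table, including that paper's component-specific radius.

## 5 Discussion

The terms of (4.1) separate the costs of an annotation protocol. Linked votes multiply the quadratic fluctuation term by $\sqrt k$ and the linear term by $k$. A fixed heterogeneous panel adds a cost proportional to $H$, which random recruitment removes. Fine relative resolution requires logarithmically many repeated votes, however large the table is.

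The result has limits. Its constants are large and are not optimized in $a$, so (4.3) may be tighter on small tables. The two brackets can be intersected at level $\delta/2$ each. The lower bound is a worst case over worker assignments, and Theorem 4.2 uses unequal cell sizes only through their minimum. We report no experiments. Incomplete comparison graphs and design-specific rates remain open.

## A Probabilistic Tools

We use the Hoeffding, Efron–Stein, and bounded-differences inequalities, and the binomial Chernoff bound $\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/8}$. Two further results are needed.

**One-sided differences** (Boucheron et al., 2013, Theorem 6.7). Let $f$ be a function of independent variables, and let $f_w$ be its infimum over the $w$th variable. If $\sum_w(f-f_w)^2\le\sigma^2$ always, then $\mathbb P(f>\mathbb Ef+r)\le e^{-r^2/(2\sigma^2)}$ for $r>0$.

**Bretagnolle–Huber inequality** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$.

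**Lemma A.1 (Stable vectors).** *Let $V$ be a vector-valued function of finitely many independent finite-valued variables. Suppose that for each unit vector $u$, changing variable $w$ changes $\langle u,V\rangle$ by at most a constant $\gamma_w(u)$, where $\sum_w\gamma_w(u)^2\le\sigma^2$. Let $r=\sigma\sqrt{2t'}$ with $t'>0$. For fixed vectors $u$ and $b$,*

$$
\mathbb P\{|\langle u,V-\mathbb EV\rangle|>r\|u\|_2\}\le2e^{-t'},\qquad
\mathbb P\{\|V-b\|_2>(\mathbb E\|V-b\|_2^2)^{1/2}+r\}\le e^{-t'} .
$$

*Proof.* The first bound follows from bounded differences. For the second, put $f=\|V-b\|_2$. At a given outcome, choose a unit vector $u$ with $f=\langle u,V-b\rangle$. Then $f-f_w\le\gamma_w(u)$ for every $w$. Apply the one-sided inequality and $\mathbb Ef\le(\mathbb Ef^2)^{1/2}$. □

## B Proofs

### B.1 Harmonic counts

The first differences of $\phi$ lie in $[0,1/\lambda]$, and its second differences have absolute value at most $1/\lambda^2$. Define

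$$
\ell_M(z)=\mathbb E\phi\{\mathrm{Bin}(M,z)\},\qquad F(z_1,\dots,z_M)=\mathbb E\phi\Big\{\sum_{i\le M}\mathrm{Bern}(z_i)\Big\},
$$

where the summands are independent.

**Lemma B.1 (Relative bias).** *Let $z^\pm\in[a^3,1]$ and $0\le M\le N$. Then $\ell_M(z^+)-\ell_M(z^-)=\vartheta\log(z^+/z^-)$ for some $\vartheta\in[0,1]$. If $M=N$, one may take $\vartheta\ge1-e^{-\kappa n}$.*

*Proof.* The case $M=0$ is trivial. Otherwise, let $X\sim\mathrm{Bin}(M,z)$ and $X'\sim\mathrm{Bin}(M-1,z)$. Differentiation and the identity $\mathbb E[Xf(X)]=Mz\,\mathbb Ef(X'+1)$ give

$$
z\ell_M'(z)=Mz\,\mathbb E\frac1{\max\{X'+1,\lambda\}}=\mathbb E\min\{1,X/\lambda\}\in[0,1].
$$

If $M=N$ and $z\ge a^3$, then $\lambda\le\mathbb EX/2$. Since $N\ge n/24$, the last expectation is at least $1-e^{-a^3N/8}\ge1-e^{-\kappa n}$. Integrate against $dz/z$. □

**Lemma B.2 (Unequal probabilities).** *For probabilities $z,z_1,\dots,z_M$,*

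$$
|F(z_1,\dots,z_M)-\ell_M(z)|\le\lambda^{-1}\sum_i|z_i-z|. \tag{B.1}
$$

*If $M=N$ and $\bar z=N^{-1}\sum_iz_i$, then*

$$
|F(z_1,\dots,z_N)-\ell_N(z)-\ell_N'(z)(\bar z-z)|\le\frac{\sum_i(z_i-z)^2+N^2(\bar z-z)^2}{2\lambda^2}. \tag{B.2}
$$

*Proof.* Each partial derivative of $F$ is an expected first difference of $\phi$, which proves (B.1).

For (B.2), we equalize coordinates in the manner of Hoeffding (1956). As a function of two coordinates, $F=b_0+b_1(z_i+z_j)+b_2z_iz_j$ with $|b_2|\le\lambda^{-2}$. If $z_i<\bar z<z_j$, move the two coordinates toward each other, preserving their sum, until one equals $\bar z$. Their product increases by half the decrease in $\sum_l(z_l-\bar z)^2$. After at most $N-1$ moves all coordinates equal $\bar z$, so

$$
|F(z_1,\dots,z_N)-\ell_N(\bar z)|\le\frac{\sum_i(z_i-\bar z)^2}{2\lambda^2}\le\frac{\sum_i(z_i-z)^2}{2\lambda^2}.
$$

Taylor's theorem and $|\ell_N''|\le N^2/\lambda^2$ complete the proof. □

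### B.2 Bias under heterogeneity

**Lemma B.3 (One triangle).** *Fix $s$ and $\triangle$. Write $\nu=\mathbb E[\psi^s_\triangle\mid\chi]$, $c=c_\triangle$, and $v=v_\triangle:=\sum_{d\in\triangle}v_d$. Then*

$$
|\mathbb E\nu-c|\le C\{e^{-\kappa n}(|c|+\sqrt v)+v/n\},\qquad \mathbb E(\nu-c)^2\le C\{e^{-\kappa n}c^2+v/n\}.
$$

*Proof.* Let $p_1,p_2,p_3$ be the oriented cell averages. Put $z^+=\prod_jp_j$ and $z^-=\prod_j(1-p_j)$. Then $z^\pm\ge a^3$ and $c=\log(z^+/z^-)$.

Condition on the colors and on the positions drawn. All drawn workers are distinct, because the three lists have different colors and sampling is without replacement. Their votes are therefore independent. Let $p_j+u_{ji}$ be the oriented probability of the $i$th worker drawn from list $j$, and set $u_{ji}=0$ for a blank. Let $I$ index the triads without blanks. For $i\in I$, put

$$
z_i^+=\prod_j(p_j+u_{ji}),\qquad z_i^-=\prod_j(1-p_j-u_{ji}).
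$$

Then

$$
\nu=\mathbb E\big[F(z_i^+:i\in I)-F(z_i^-:i\in I)\mid\chi\big].
$$

A given worker occupies draw $i$ of list $j$ with probability at most $1/N_{d_j}\le24/n_{d_j}$. Also $|z_i^\pm-z^\pm|\le\sum_j|u_{ji}|$. Thus, for every coloring,

$$
\mathbb E[u_{ji}^2\mid\chi]\le24v_{d_j},\qquad \mathbb E[(z_i^\pm-z^\pm)^2\mathbf 1_{i\in I}\mid\chi]\le72v. \tag{B.3}
$$

Since $N/\lambda=2/a^3$, Lemma B.1 and (B.1) imply

$$
|\nu|\le|c|+C\sqrt v\quad\text{for every coloring}. \tag{B.4}
$$

Let $\mathcal G_j$ be the event that list $j$ needs no padding, and let $\mathcal G=\bigcap_j\mathcal G_j$. The unpadded length is $\mathrm{Bin}(n_{d_j},1/6)$, so $\mathbb P(\mathcal G^c)\le3e^{-n/48}\le3e^{-\kappa n}$. Put $\widehat u_j=\mathbf 1_{\mathcal G_j}\mathbb E[u_{j1}\mid\chi]$. Given its unpadded length, a list is a uniform subset of $W_{d_j}$. The moments of sampling without replacement and (B.3) give

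$$
\mathbb E\widehat u_j=0,\qquad \mathbb E\widehat u_j^2\le v_{d_j}/N,\qquad |\widehat u_j|\le\min\{1,\sqrt{24v}\}. \tag{B.5}
$$

Now fix a coloring in $\mathcal G$. The three lists are sampled independently, so

$$
\mathbb E[\bar z^+\mid\chi]=\prod_j(p_j+\widehat u_j)=z^++\sum_j\frac{z^+}{p_j}\widehat u_j+O\Big(\sum_j\widehat u_j^2\Big).
$$

For $i\ne i'$, sampling without replacement gives

$$
0\le\mathbb E[(p_j+u_{ji})(p_j+u_{ji'})\mid\chi]\le(p_j+\widehat u_j)^2 .
$$

Multiplying over $j$ shows that $z_i^+$ and $z_{i'}^+$ have nonpositive conditional covariance. By (B.3),

$$
\mathbb E[(\bar z^+-z^+)^2\mid\chi]\le72v/N+3\sum_j\widehat u_j^2 .
$$

The same calculations apply to $z^-$. Insert them into (B.2) and use $|\ell_N'|\le2/a^3$. We obtain deterministic coefficients $b_j$ with $|b_j|\le C$ such that, on $\mathcal G$,

$$
\nu=\ell_N(z^+)-\ell_N(z^-)+\sum_jb_j\widehat u_j+O\Big(\frac vn+\sum_j\widehat u_j^2\Big).
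$$

Apply Lemma B.1 on $\mathcal G$, and (B.4)–(B.5) on its complement. For every coloring,

$$
\Big|\nu-c-\sum_jb_j\widehat u_j\Big|\le e^{-\kappa n}|c|+C\Big\{\frac vn+\sum_j\widehat u_j^2+\mathbf 1_{\mathcal G^c}(|c|+\sqrt v)\Big\}.
$$

Taking expectations and using (B.5) proves the first claim. For the second, square this bound and use (B.5), $\widehat u_j^4\le\widehat u_j^2$, $v\le1$, and $e^{-\kappa n}\le C/n$. □

Write $\theta_{\mathsf C}=P_{\mathsf C}\theta$, $\mu^s=\mathbb E[V^s\mid\chi]$, and $\Lambda=e^{-\kappa n}G^2+H/n$.

**Lemma B.4 (The full table).** *For each side $s$,*

$$
\mathbb E\|\mu^s-\theta_{\mathsf C}\|_2^2\le C\Lambda,\qquad |\langle\theta_{\mathsf C},\mathbb EV^s-\theta_{\mathsf C}\rangle|\le C\Lambda .
$$

*Proof.* Each cell lies in $m-2$ triangles, so $\sum_\triangle v_\triangle\le mH$. Collect the conditional means of Lemma B.3 in a vector $\nu$. By (3.1), $\mu^s-\theta_{\mathsf C}=K^\top(\nu-c)/m$ has squared norm at most $\|\nu-c\|_2^2/m$. Lemma B.3 gives the first claim.

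Since $K\theta_{\mathsf C}=c$, the inner product equals $m^{-1}\sum_\triangle c_\triangle(\mathbb E\nu_\triangle-c_\triangle)$. Apply Lemma B.3 with $|c_\triangle|\sqrt{v_\triangle}\le c_\triangle^2+v_\triangle$, $|c_\triangle|\le3\alpha$, and $e^{-\kappa n}\le C/n$. □

### B.3 Concentration under linked votes

**Lemma B.5 (Worker stability).** *Put $C_0=96/a^3$ and $\sigma^2=3C_0^2k/n$. The hypothesis of Lemma A.1 holds for:*

1. *$V^s$, as a function of the workers' color–vote pairs;*
2. *$V^s$, as a function of the vote vectors, given $\chi$;*
3. *$\mu^s$, as a function of the colors.*

*Moreover, $\mathbb E[\|V^s-\mu^s\|_2^2\mid\chi]\le3C_0^2D/n$.*

*Proof.* Changing the color and votes of worker $w$ affects only lists belonging to cells $d\in S_w$. Each padded list undergoes at most one substitution, insertion, or deletion. We couple the old and new samples so that they differ in at most one entry, and differ at all with probability at most $N/N_d$.

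For a substitution, draw the same positions. For an insertion, draw from the longer list. If the new entry appears, replace it by a uniformly chosen undrawn entry. By symmetry, this yields a uniform ordered sample from the shorter list. A deletion is the reverse operation.

One changed entry alters each of $X^\pm$ by at most one, and hence alters $\phi(X^+)-\phi(X^-)$ by at most $2/\lambda$. Since $(2/\lambda)(N/N_d)\le C_0/n_d$, the change in $\psi_\triangle^s$ is at most

$$
\sum_{d\in S_w\cap\triangle}C_0/n_d. \tag{B.6}
$$

For a unit vector $u$, the change in $\langle u,V^s\rangle=\langle Ku,\psi^s\rangle/m$ is therefore at most

$$
\gamma_w(u)=\frac{C_0}m\sum_{d\in S_w}\frac1{n_d}\sum_{\triangle\ni d}|(Ku)_\triangle| .
$$

Cell $d$ belongs to $n_d$ of the sets $S_w$. Two applications of Cauchy–Schwarz give

$$
\sum_w\gamma_w(u)^2\le\frac{C_0^2k}{m^2}\sum_d\frac{m-2}{n_d}\sum_{\triangle\ni d}(Ku)_\triangle^2\le\frac{3C_0^2k}{mn}\|Ku\|_2^2\le\sigma^2 .
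$$

The same bounds hold after fixing the colors, or after averaging over the votes, which are independent of the colors.

Finally, Efron–Stein and (B.6) give $\operatorname{Var}(\psi^s_\triangle\mid\chi)\le9C_0^2/n$. Sum over the $D(m-2)/3$ triangles and use $\|K^\top/m\|_{\rm op}^2=1/m$. □

**Proof of Theorem 4.2.** Set $\zeta^s=\mu^s-\theta_{\mathsf C}$ and $\xi^s=V^s-\mu^s$. Then

$$
\widehat Q-G^2=\sum_{s=1}^2\langle\theta_{\mathsf C},V^s-\theta_{\mathsf C}\rangle+\langle\zeta^1+\xi^1,\xi^2\rangle+\langle\xi^1,\zeta^2\rangle+\langle\zeta^1,\zeta^2\rangle .
$$

Given $\chi$, the vectors $\zeta^s$ are fixed. The vectors $\xi^1$ and $\xi^2$ are then centered and independent, because they use disjoint sets of workers.

Take $t'=\log(11/\delta)\le3t$ and $r=\sigma\sqrt{2t'}$. By Lemmas A.1, B.4, and B.5, the following bounds hold for both $s$. The last column gives the total failure probability of each line.

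$$
\begin{aligned}
|\langle\theta_{\mathsf C},V^s-\theta_{\mathsf C}\rangle|&\le C\Lambda+rG, &&4e^{-t'},\\
\|\zeta^s\|_2&\le C\sqrt\Lambda+r, &&2e^{-t'},\\
\|\xi^1\|_2&\le C\sqrt{D/n}+r, &&e^{-t'},\\
|\langle\xi^1,\zeta^2\rangle|&\le r\|\zeta^2\|_2, &&2e^{-t'},\\
|\langle\zeta^1+\xi^1,\xi^2\rangle|&\le r\|\zeta^1+\xi^1\|_2, &&2e^{-t'}.
\end{aligned}
$$

The third and fourth lines are proved conditionally on $\chi$. The fifth is proved conditionally on $\chi$ and the votes of side 1. Hence, with probability at least $1-\delta$,

$$
|\widehat Q-G^2|\le C\{\Lambda+rG+r\sqrt{D/n}+r^2\}.
$$

Substituting $r\le C\sqrt{kt/n}$ proves (4.2). □

### B.4 Resolution

**Proof of the upper bound in Theorem 4.1.** Let $n\ge C_2\Phi(D,t)$. Since $\Phi\ge\log2$, a large $C_2$ ensures $n\ge12$. Work on the event $G\in\mathcal I$, on which no label is wrong.

Suppose $|G-\rho|\ge\varepsilon$ and the label is indeterminate. Since $\mathcal I$ is closed, it contains points $y_0\le\rho\le y_1$ with $b:=y_1-y_0\ge\varepsilon$, one of which is $G$. As $\beta$ is increasing,

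$$
by_1\le y_1^2-y_0^2\le2\beta(y_1).
$$

Also $(\rho+\varepsilon)/2\le y_1\le\rho+b\le(1+\rho/\varepsilon)b$. Dividing by $by_1$ yields

$$
1\le2C_1\Big\{e^{-\kappa n}\Big(1+\frac\rho\varepsilon\Big)+\sqrt{\frac{kt}{n\varepsilon^2}}+\frac{2(H+\sqrt{kDt}+kt)}{n\varepsilon(\rho+\varepsilon)}\Big\}.
$$

If $\kappa C_2\ge1$, the right side is at most $2C_1(2^{1-\kappa C_2}+C_2^{-1/2}+2/C_2)$. This is below one for large $C_2$, a contradiction. □

### B.5 Matching lower bounds

**Proof of the lower bound in Theorem 4.1.** Suppose an audit succeeds with probability at least $1-\delta$ on $\mathcal P(n,k,H)$. Rejecting on the label nonintegrable tests $G\le\rho$ against $G\ge\rho+\varepsilon$ with both errors at most $\delta$. By Bretagnolle–Huber, any mixtures $P_0,P_1$ supported on these two hypotheses, on a common design, satisfy

$$
\mathrm{KL}(P_1\|P_0)\ge\log\{1/(4\delta)\}\ge t/3. \tag{B.7}
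$$

Put $\Xi=(\rho+\varepsilon)^2-\rho^2\le2\varepsilon(\rho+\varepsilon)$.

Each triangle shares an edge with $3(m-3)$ others. Greedy selection therefore gives $J\ge Z\binom m3/(3m-8)\ge D/9$ edge-disjoint triangles, which we call *packed*. Their rows of $K$, divided by $\sqrt3$, are orthonormal vectors in the cycle space. Consequently,

$$
G^2\ge\frac13\sum_{\triangle\text{ packed}}c_\triangle^2. \tag{B.8}
$$

A packed triangle has *amplitude* $x$ if its three cyclically oriented logits equal $x$. If the packed triangles have amplitudes $x_\triangle$ and all other logits vanish, then $G^2=3\sum x_\triangle^2$. Unless specified otherwise, a cell has logit zero and receives $n$ i.i.d. votes from workers who vote nowhere else.

*Step 1: the term $kt/\varepsilon^2$.* Let $k'=\min\{k,J\}\ge k/9$. Form $M=\lfloor J/k'\rfloor$ blocks of $k'$ packed triangles, so that $k'M\ge J/2\ge D/18$. Triangles in a block share one amplitude $x$. Give each block $3n$ workers, $n$ for each of the three edge positions. A worker tosses one coin with logit $x$ and reports it, in the cyclic orientation, at that position in every triangle of the block. The load is at most $k$, and every $v_d$ is zero.

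Compare the common block amplitudes $\rho/\sqrt{3k'M}$ and $(\rho+\varepsilon)/\sqrt{3k'M}$. Both are at most $\alpha$, and the gaps are $\rho$ and $\rho+\varepsilon$. Coins with logits $x,x'$ have divergence at most $(x-x')^2/8$, so $\mathrm{KL}\le n\varepsilon^2/(8k')$. By (B.7),

$$
n\ge\frac{8kt}{27\varepsilon^2}. \tag{B.9}
$$

*Step 2: the term $\sqrt{kDt}/\{\varepsilon(\rho+\varepsilon)\}$.* If $M=1$, then $k\ge D/18$, so $\sqrt{kDt}\le\sqrt{18}\,kt$ and (B.9) suffices. Otherwise keep the design of Step 1 and put $M'=\lfloor M/2\rfloor$, so that $k'M'\ge D/54$.

Give $M'$ blocks amplitude $\rho/\sqrt{3k'M'}$ under both hypotheses. Give another $M'$ blocks amplitude zero under $P_0$ and independent uniform amplitudes $\pm x$ under $P_1$, where $x^2=\Xi/(3k'M')$. All squared amplitudes are at most $18(\rho+\varepsilon)^2/D\le\alpha^2$. The gaps are again exactly $\rho$ and $\rho+\varepsilon$.

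With $y=\tanh(x/2)\le x/2$, the likelihood ratio of one randomized block has second moment

$$
\tfrac12\{(1+y^2)^{3n}+(1-y^2)^{3n}\}\le\cosh(3ny^2)\le\exp(9n^2x^4/32).
$$

Using $\mathrm{KL}\le\log(1+\chi^2)$ and independence of the blocks,

$$
\mathrm{KL}\le\frac{n^2\Xi^2}{32k'^2M'}\le\frac{16n^2\Xi^2}{kD}.
$$

Now (B.7) gives $n\ge\sqrt{kDt}/(7\Xi)$.

*Step 3: the term $H/\{\varepsilon(\rho+\varepsilon)\}$.* If $J\le31$, then $H\le D/4<70$ and (B.9) suffices. Otherwise let $J'=\lfloor J/2\rfloor\ge\max\{16,D/27\}$, and use only workers of load one. Under the null, give $J'$ packed triangles amplitude $\rho/\sqrt{3J'}\le\alpha$.

Choose one cell from each of $J'$ other packed triangles, and set $y^2=\min\{(1-2a)^2,4H/J'\}$. On the chosen cells, replace the null probabilities by

$$
p_{dw}=(1+y\varsigma_{dw})/2,
$$

with independent uniform signs $\varsigma_{dw}$. Each resulting law lies in $\mathcal P(n,k,H)$, because $v_d\le y^2/4$. Their mixture equals the null law exactly.

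Let $\bar\varsigma_d$ be the average sign in a chosen cell. Then $|\theta_d|\ge2y|\bar\varsigma_d|$, $\mathbb E\bar\varsigma_d^2=1/n$, and $\operatorname{Var}(\bar\varsigma_d^2)\le2/n^2$. By Chebyshev's inequality, $\sum_d\bar\varsigma_d^2\ge J'/(2n)$ with probability at least $1-8/J'\ge1/2$. On that event, (B.8) gives

$$
G^2\ge\rho^2+\frac{2y^2J'}{3n}.
$$

If the last term were at least $\Xi$, the test would reject under the mixture with probability at least $(1-\delta)/2>\delta$. This is impossible, since the mixture is the null law. Therefore $n>2y^2J'/(3\Xi)$. Finally,

$$
y^2J'\ge\min\{(1-2a)^2D/27,\ 4H\}\ge H/C .
$$

*Step 4: the term $\log(2+\rho/\varepsilon)$.* Since $n\ge1$, we may assume $\varepsilon\le\rho$. Put $b=4n$, $y_0=1-2a$, and $f(y)=(2\operatorname{artanh}y)^2$. For $0\le i\le b$, place mass $2^{1-b}\binom bi$ at $iy_0/b$. The odd indices define a probability measure $\nu_0$, and the even indices define a probability measure $\nu_1$.

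Integration against $\nu_1-\nu_0$ is $2^{1-b}$ times a $b$th finite difference. The two measures therefore agree on polynomials of degree below $b$. The Taylor coefficients of $f$ are nonnegative, and the coefficient of $y^b$ is at least $4/b$. The mean value theorem for finite differences gives

$$
\varpi:=\int f\,d(\nu_1-\nu_0)\ge2^{1-b}\Big(\frac{y_0}b\Big)^b\,\frac{4\,b!}{b}\ge\frac8b\Big(\frac{y_0}{2e}\Big)^b\ge e^{-C_3n},
$$

where $C_3=C_3(a)>0$.

Suppose first that $\rho^2\ge3\alpha^2$, and put $J_1=\lfloor\rho^2/(3\alpha^2)\rfloor$. Then $\rho^2/(6\alpha^2)\le J_1\le J/8$. Use workers of load one. Under prior $j\in\{0,1\}$, give $J_1$ packed triangles independent amplitudes $2\operatorname{artanh}y\le\alpha$ with $y\sim\nu_j$. Give the remaining packed triangles one deterministic amplitude, the same under both priors, with total contribution to $G^2$ equal to

$$
\rho^2-\tfrac32J_1\int f\,d(\nu_0+\nu_1)\in[0,\rho^2].
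$$

This amplitude is at most $\alpha$, because $3(J-J_1)\ge D/4$.

The likelihood of one triangle is a polynomial in $y$ of degree $3n<b$. The two priors therefore induce the same law of the votes. Under them, $G^2$ has respective means $\rho^2-\frac32J_1\varpi$ and $\rho^2+\frac32J_1\varpi$, and variance at most $9\alpha^4J_1/4$. It lies within $3\alpha^2\sqrt{J_1}$ of its mean with probability at least $3/4$.

If $J_1\varpi\ge3\alpha^2\sqrt{J_1}+\Xi$, the common rejection probability would be both at most $1/4+\delta\le3/8$ and at least $\frac34(1-\delta)>1/2$. Hence

$$
e^{-C_3n}\le\varpi<\frac{3\alpha^2}{\sqrt{J_1}}+\frac{\Xi}{J_1}\le\frac{C(1+\varepsilon)}\rho .
$$

The bound $e^{-C_3n}\le C(1+\varepsilon)/\rho$ also holds trivially when $\rho^2<3\alpha^2$. By (B.9), $1/\varepsilon\le2\sqrt n$. Thus $\rho/\varepsilon\le Ce^{C_3n}(1+2\sqrt n)$, which gives $\log(2+\rho/\varepsilon)\le Cn$.

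Adding the four bounds proves $\Phi(D,t)\le Cn$. □

### B.6 Rowwise audits and unrestricted dependence

**Proof of Corollary 4.1.** Coverage and the upper bound follow by applying Theorem 4.2 and Section B.4 to each row at level $\delta/Z$ and taking a union bound.

For the lower bound, take either one-row pair $P_0,P_1$ from Steps 1 and 2. Generate the rows independently, using a fair bit in each row to choose between the two laws. The Bayes error $b$ for one bit is at least $\frac14e^{-\mathrm{KL}(P_1\|P_0)}$. The posterior factorizes over rows, so the best probability of recovering all bits is $(1-b)^Z$.

Simultaneous success recovers all bits. Hence $Zb\le-\log(1-\delta)\le8\delta/7$, and

$$
\mathrm{KL}(P_1\|P_0)\ge\log\frac{7Z}{32\delta}\ge\frac14\log\frac Z\delta ,
$$

where the last step uses $Z/\delta\ge8$. This replaces (B.7) in Steps 1 and 2. Steps 3 and 4 apply to a single row, with the other rows independent of it and of fixed law. □

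**Proof of Proposition 4.1.** Let $\bar Y_d$ be the empirical frequency, and put $X_d=n_d(\bar Y_d-\bar p_d)^2$. Hoeffding's inequality gives $\mathbb P(X_d>u)\le2e^{-2u}$. With $u_0=\frac12\log(2/\delta)$, integration yields $\mathbb E(X_d-u_0)_+\le\delta/2$.

Let $\bar X$ be the average of the $X_d$ with weights proportional to $1/n_d$. Convexity gives $\mathbb E(\bar X-u_0)_+\le\delta/2$ under any joint law. By Markov's inequality, $\bar X\le u_0+\frac12$ with probability at least $1-\delta$. On that event,

$$
\sum_d(\bar Y_d-\bar p_d)^2\le\frac{\log(2e/\delta)}2\sum_d\frac1{n_d}.
$$

The clipped logit is $L_a$-Lipschitz and $P_{\mathsf C}$ is a contraction, which proves (4.3).

The corresponding audit succeeds once the radius is below $\varepsilon/2$, so $O(Dt/\varepsilon^2)$ votes suffice in the stated range. The model contains $\mathcal P(n,D,0)$, and (B.9) gives the matching lower bound. □

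### B.7 Selection and policy propagation

**Proof of Corollary 4.2.** Drop the row index. On the coverage event, a projected row has $g^2\le U^2\le M$, so the oracle projects it too. A loss occurs only if $g^2<M<U^2$, and it then equals $M-g^2$.

In that case choose $y\in\mathcal I$ with $y^2>M$. Since $g\in\mathcal I$, we have $y^2-g^2\le2\beta(y)$. The function $\beta(y)/y^2$ is nonincreasing, so

$$
1-\frac{g^2}M\le1-\frac{g^2}{y^2}\le\frac{2\beta(y)}{y^2}\le\frac{2\beta(\sqrt M)}M .
$$

Multiply by $M$ and sum with the weights. □

**Proof of Theorem 4.3.** Intersect the coverage and recovery events, and drop $q$. By orthogonality, a projected row has squared error at most $\|\widehat\theta_r-\theta_r\|_2^2+U_r^2$. The weighted squared error of the resulting table is thus at most $R^2$.

Let $\widehat A$ be its payoff. Lipschitz continuity and Jensen's inequality give $\sum_{i<j}(\widehat A-A)_{ij}^2\le L_h^2R^2$. The nonzero singular values of a real skew matrix occur in pairs, so $\|\widehat A-A\|_{\rm op}\le L_hR$. Therefore $u=(\widehat A-A)\widehat\pi$ satisfies $\|u\|_2\le\tau\Gamma$.

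Put $z=\widehat\pi-\pi$, $x=\|z\|_1$, and $\mathcal J=\langle z,\log\widehat\pi-\log\pi\rangle$. Equation (4.4), together with $\sum_iz_i=0$ and $z^\top Az=0$, gives $\tau\mathcal J=\langle z,u\rangle$. Hence $\mathcal J\le\Gamma\|z\|_2$.

The positive and negative parts of $z$ each have mass $x/2$, so $\|z\|_\infty\le x/2$ and $\|z\|_2\le x/\sqrt2$. The logarithmic mean is at most the arithmetic mean, which gives

$$
\mathcal J\ge\sum_i\frac{2z_i^2}{\widehat\pi_i+\pi_i}\ge\max\Big\{x^2,\ \frac{\|z\|_2^2}{\|\widehat\pi\|_\infty+x/4}\Big\}.
$$

The first entry of the maximum follows from Cauchy–Schwarz and yields $x\le\Gamma/\sqrt2$. The second yields $x^2\le\mathcal J\le\Gamma^2(\|\widehat\pi\|_\infty+x/4)$. Solving this quadratic inequality gives $x\le\Gamma\|\widehat\pi\|_\infty^{1/2}+\Gamma^2/4$.

Finally, (4.4) for $\widehat A$ and the identity $\widehat\pi^\top\widehat A\widehat\pi=0$ imply

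$$
(\widehat A\widehat\pi)_i=\tau\{\log(\widehat\pi_i/\pi_{0,i})-\mathrm{KL}(\widehat\pi\|\pi_0)\}\le\tau\log(1/\pi_{0,\min}).
$$

Adding $|u_i|\le\tau\Gamma$ proves the exploitability bound. □
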